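# σ-validity in the modal cube and with common knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula is σ-valid if, whenever its truth value is the first digit of the binary sequence σ, its values under repeated believed announcement spell out σ. Yamada classified these sequences for K45, KD45 and S5 in the basic epistemic language. We extend the classification to all fifteen frame classes of the modal cube, for any finite number of agents, with or without common knowledge. The one exception is single-agent KDB without common knowledge, where our result is partial. Nine classifications occur. Common knowledge changes nothing in K45 and S5. In KD45 with at least two agents, it gives every finite or eventually constant sequence starting with 0 a non-trivially valid formula, and no two such sequences are equivalent. In KDB with at least two agents, this already happens in the basic language. Over the class of all reflexive frames, every true lie of the basic language is successful.

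## 1 Introduction

An announcement can change the truth value of the sentence announced. In *believed public announcement logic* (Gerbrandy and Groeneveld, 1997), announcing $\varphi$ removes every arrow whose target falsifies $\varphi$. No state is removed, so one can repeat the announcement and record the successive values of $\varphi$ at a fixed state.

Ågotnes, van Ditmarsch and Wang (2018) call $\varphi$ *σ-valid* if this record begins with σ whenever it begins with the first digit of σ. The sequences 11, 10, 01 and 00 give the *successful* formulas, the *self-refuting* formulas, the *true lies* and the *impossible lies*. They showed that every infinite sequence is the record of some formula in some model. They also conjectured which sequences can be forced in all models.

Yamada (2026a, Theorem 2) refuted the conjecture and found the correct classification for K45, KD45 and S5. In those classes, a sequence that starts with 0 can be forced only if it is a prefix of $0^\omega$ or $01^\omega$. Adding common knowledge was left as future work. Later papers treat eventual versions of the four notions (Yamada, 2026b) and stabilization (Yamada, 2027). To our knowledge, the classification itself has not been extended.

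In this paper, we consider all fifteen classes of the modal cube, with one agent or several, and with or without common knowledge. Theorem 3 settles 59 of these 60 cases, six of which make up Yamada's theorem. The remaining case, single-agent KDB without common knowledge, is only partly settled (Proposition 21). Three new phenomena appear.

- With common knowledge and at least two agents, every eventually constant sequence starting with 0 can be forced in KD45. The finite model property allows no other infinite sequence starting with 0.
- With at least two agents, the same holds in KDB even without common knowledge.
- In T without common knowledge, every true lie is successful. Ågotnes et al. (2018, Proposition 12) had shown that this implication fails in K45 and KD45.

Section 2 fixes notation and proves two standard lemmas. Section 3 states the theorem and derives it from the collapse, nonexistence and existence lemmas of Section 4. Section 5 discusses the results and the remaining case.

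## 2 Basic definitions

Let $G$ be a finite nonempty set of agents, and fix a countably infinite set of proposition letters.

**Definition 1.** The language $\mathcal L_C$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_i\varphi\mid C\varphi\qquad(i\in G).$$
The basic language $\mathcal L$ is its $C$-free fragment. Both are interpreted in Kripke models $M=(W,\{R_i\}_{i\in G},V)$. The formula $C\varphi$ holds at $w$ iff $\varphi$ holds at the end of every nonempty path from $w$, where a path may use arrows of any agents.

We fix an agent $a$, write $\Box,\Diamond$ for $\Box_a,\Diamond_a$, and say that $x$ *sees* $y$ if $xR_ay$. We write $M{\restriction}X$ for the submodel on $X$, and $M_w$ for the submodel on $w$ and the states reachable from it.

**Definition 2.** The *modal cube* consists of the classes obtained by imposing on every $R_i$ one combination of seriality (D), reflexivity (T), symmetry (B), transitivity (4) and Euclideanness (5). There are fifteen:

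- the non-serial classes K, K4, K5, K45, KB, KB5;
- the reflexive classes T, KTB, S4, S5;
- the other serial classes KD, KD4, KD5, KD45, KDB.

"Class" always means one of these. A class is called symmetric, transitive, and so on, if all its frames are. Thus KB5 and S5 are symmetric, transitive and Euclidean. Recall that for Euclidean $R$,
$$xRy\ \Longrightarrow\ y\in R(y)=R^2(y)=R^2(x).\tag{1}$$

**Definition 3.** The model $M|\varphi$ results from $M$ by deleting all arrows into states that falsify $\varphi$, and $M,w\models[\uparrow\varphi]\psi$ means $M|\varphi,w\models\psi$.

When $\varphi$ is fixed, put $M^0=M$ and $M^{t+1}=M^t|\varphi$. A state is *true at time $t$* if it satisfies $\varphi$ in $M^t$, and *false at time $t$* otherwise. The set of states true at time $t$ is $T_t$. The *trace* $\mathrm{tr}(M,w)\in\{0,1\}^\omega$ lists the values of $w$ at times $0,1,2,\dots$.

Thus an arrow of $M$ is present in $M^t$ iff its target was true at all times before $t$. Updates preserve transitivity and Euclideanness. For $\varphi,\psi\in\mathcal L$, the formula $[\uparrow\varphi]\psi$ is equivalent to one in $\mathcal L$ (Ågotnes et al., 2018, Section 2).

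A *bounded morphism* $f:M\to N$ is a map with $f[R_i^M(x)]=R_i^N(f(x))$ for all $x$ and $i$, such that $x$ and $f(x)$ agree on the letters of $\varphi$.

**Lemma 1.** *Let $\varphi\in\mathcal L_C$.*

1. *Bounded morphisms preserve traces. In particular, $\mathrm{tr}(M,w)=\mathrm{tr}(M_w,w)$.*
2. *If $T_0$ is empty or $\varphi$ holds throughout $M{\restriction}T_0$, then $M^1=M^2=\cdots$.*

*Proof.* (1) By the usual induction, $f$ preserves the value of $\varphi$. It is therefore also a bounded morphism $M|\varphi\to N|\varphi$, and we iterate.

(2) The set $T_0$ is closed under the arrows of $M^1$, and $M^1{\restriction}T_0=M{\restriction}T_0$. Hence $T_0\subseteq T_1$, and the second update deletes nothing. ∎

The next lemma is a filtration argument. For general results of this kind, see Kikot, Shapirovsky and Zolin (2020) and Rogozin and Shapirovsky (2023).

**Lemma 2 (Finite model property).** *A formula of $\mathcal L_C$ that is satisfiable in a class is satisfiable in a finite model of that class.*

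*Proof.* Take a model of the class satisfying the formula. Let $\mathrm{tp}(x)$ be the set of its subformulas that hold at $x$. Put $\Gamma_i(x)=\mathrm{tp}[R_i(x)]$ and $\Delta_i(x)=\mathrm{tp}[R_i^2(x)]$. Identify states that agree on $\mathrm{tp}$ and on all $\Gamma_i,\Delta_i$. On the finite quotient, read the valuation from $\mathrm{tp}$, and let $xQ_iy$ iff

- $\mathrm{tp}(y)\in\Gamma_i(x)$;
- $\mathrm{tp}(x)\in\Gamma_i(y)$, if the class is symmetric;
- $\Gamma_i(y)\subseteq\Gamma_i(x)$, if the class is transitive;
- $\mathrm{tp}(y)\in\Gamma_i(y)=\Delta_i(y)=\Delta_i(x)$, if the class is Euclidean.

Using (1), $xR_iy$ implies $xQ_iy$. So seriality and reflexivity are preserved. In a Euclidean class, if $xQ_iy$ and $xQ_iz$, the last condition for these two pairs yields all four conditions for $(y,z)$. So $Q_i$ is Euclidean.

In KB5 and S5, $xQ_iy$ implies $R_i(x)\ne\emptyset$, hence $xR_ix$ and $xQ_ix$, hence $yQ_ix$. So $Q_i$ is symmetric, and therefore transitive. In the other symmetric classes only the first two conditions apply, and $Q_i$ is symmetric. In the other transitive classes the second condition is absent, and the conjunction of those that apply is closed under composition.

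Truth of subformulas is preserved, by induction. If $\Box_i\psi$ or $C\psi$ fails at $x$, the witnessing path maps into the quotient. Conversely, let $xQ_iy$. By the first condition, $\Box_i\psi\in\mathrm{tp}(x)$ implies $\psi\in\mathrm{tp}(y)$, and $C\psi\in\mathrm{tp}(x)$ implies $\psi,C\psi\in\mathrm{tp}(y)$. ∎

**Definition 4.** The *layered model* $M[d]$ has states $(x,h)$ for $x\in W$ and $0\le h\le d$, each with the valuation of $x$. It has an $i$-arrow $(x,h)\to(y,h+1)$ whenever $xR_iy$ and $h<d$. The model $M[d]^+$ has one further state $z$, with arrows for all agents to $z$ from layer $d$ and from $z$ itself.

By induction on formulas, in both models $(x,h)$ agrees with $M,x$ on $\mathcal L$-formulas of modal depth at most $d-h$. If $M$ is reflexive, the same holds in the reflexive closure of $M[d]$. If $M$ is serial, so is $M[d]^+$.

## 3 Classification of σ-validity

A *sequence* is a finite or infinite binary word $\sigma=\sigma(0)\sigma(1)\cdots$ of length at least 2. Every sequence counts as a prefix of itself. Fix a class, the set $G$, and one of the two languages. The following restates the definitions of Ågotnes et al. (2018) and Yamada (2026a) in terms of traces.

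**Definition 5.** Consider the traces of $\varphi$ at pointed models of the class. The formula $\varphi$ is

- *σ-valid* if σ is a prefix of every such trace that starts with $\sigma(0)$;
- *non-trivially σ-valid* if, in addition, some such trace starts with $\sigma(0)$.

Let $\mathrm{Val}(\sigma)$ be the set of σ-valid formulas. Let $S$ be the set of sequences σ for which a non-trivially σ-valid formula exists. On $S$, put $\sigma\sim\tau$ iff $\mathrm{Val}(\sigma)=\mathrm{Val}(\tau)$, and write $[\sigma]$ for the equivalence class of σ.

Only the initial model must belong to the class.

Let $S_0$ and $S_1$ consist of the members of $S$ starting with 0 and with 1. Let $E$ be the set of all finite or eventually constant sequences starting with 0. We write $\langle\rho_1,\dots,\rho_m\rangle$ for $\bigsqcup_\sigma[\sigma]$, where σ ranges over the sequences that are prefixes of some $\rho_j$. The notation asserts that these prefixes are pairwise inequivalent. For example, $\langle0^\omega\rangle=\bigsqcup_{k\ge2}[0^k]\sqcup[0^\omega]$. Finally, abbreviate
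$$U_1=[10^\omega]\sqcup[1^\omega],\qquad U_2=[10]\sqcup[10^\omega]\sqcup[1^\omega],\qquad U_3=[10]\sqcup[10^\omega]\sqcup[101^\omega]\sqcup[1^\omega].$$

**Theorem 3 (Classification theorem).** *Except for single-agent KDB with the language $\mathcal L$, the partition of $S$ is given by the table below. A subscript on a class restricts $|G|$. An entry without a subscript holds for all $|G|\ge1$.*

| Row | $S_0$ | $S_1$ | Classes for $\mathcal L$ | Classes for $\mathcal L_C$ |
|---|---|---|---|---|
| 1 | $[0^\omega]$ | $U_1$ | K | |
| 2 | $[0^\omega]\sqcup\langle01^\omega\rangle$ | $U_1$ | K4, K5, K45 | K, K4, K5, K45 |
| 3 | $\langle0^\omega,01^\omega\rangle$ | $U_1$ | KB, KB5 | KB, KB5 |
| 4 | $\langle0^\omega,01^\omega\rangle$ | $U_2$ | KD | |
| 5 | $\langle0^\omega\rangle\sqcup[01^\omega]$ | $U_3$ | T | |
| 6 | $[0^\omega]\sqcup\langle01^\omega\rangle$ | $U_3$ | $\mathrm{KD5}_1$, $\mathrm{KD45}_1$ | $\mathrm{KD5}_1$, $\mathrm{KD45}_1$ |
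| 7 | $\langle0^\omega,01^\omega\rangle$ | $U_3$ | KTB, S4, S5, KD4, $\mathrm{KD5}_{\ge2}$, $\mathrm{KD45}_{\ge2}$ | T, KTB, S4, S5, $\mathrm{KD4}_1$ |
| 8 | $\langle0^\omega,01^\omega,001^\omega,010^\omega\rangle$ | $U_3$ | | $\mathrm{KDB}_1$ |
| 9 | $\bigsqcup_{\sigma\in E}[\sigma]$ | $U_3$ | $\mathrm{KDB}_{\ge2}$ | KD, $\mathrm{KD4}_{\ge2}$, $\mathrm{KD5}_{\ge2}$, $\mathrm{KD45}_{\ge2}$, $\mathrm{KDB}_{\ge2}$ |

**Remark.** The entries K45, KD45 and S5 for $\mathcal L$ are Yamada's theorem. The absence of true lies in row 1 is Proposition 9 of Ågotnes et al. (2018). By Lemmas 4 and 7, row 9 has the largest possible set $S$ and the finest possible partition.

*Proof.* **Well-definedness.** We check that the displayed sequences lie in $S$. Since $S$ is closed under prefixes, it suffices to treat the infinite ones.

The formulas $\bot$ and $\top$ witness $0^\omega$ and $1^\omega$. The Moore sentence $\mu:=p\wedge\Diamond\neg p$ witnesses $10^\omega$, because only $p$-states are seen once it has been announced. For $01^\omega$, use $\Box\bot$ in the serial classes, Lemma 18 in row 2, and Lemma 14 in row 3. Lemmas 12(2) and 4 give $101^\omega$ in rows 5–9. The remaining sequences come from Lemma 20 in row 8, and from Lemmas 16 and 19 in row 9.

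**Equality.** By Lemmas 4 and 8(2), every member of $S_1$ is equivalent to a displayed sequence.

The set $S_0$ is bounded by Lemma 7 in row 9 and by Lemma 11 in row 8. In rows 1–7 it contains only prefixes of $0^\omega$ and $01^\omega$ by Lemma 10, and Lemma 8(1) excludes the latter in row 1. The prefixes of $0^\omega$ are all equivalent in rows 1, 2 and 6 by Lemma 5. Those of $01^\omega$ are all equivalent in row 5 by Lemma 6.

**Disjointness.** Let σ and τ be distinct displayed sequences.

First suppose that $\sigma\in S_0$, $\tau\in S_1$ and $\sigma\sim\tau$. Vacuously, $\top$ is σ-valid and $\bot$ is τ-valid. Hence $\top$ is τ-valid and $\bot$ is σ-valid, so both sequences are constant. But $\Box\bot$ is $1^\omega$-valid and has trace $01^\omega$ at a reflexive singleton. This is a contradiction.

Now let σ and τ start with the same digit. If neither is a prefix of the other, any non-trivially σ-valid formula separates them. So assume that σ is a proper prefix of τ.

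- If they lie in $S_1$, then $\sigma=10$. Lemma 12(1) separates it from $10^\omega$, and $\mu$ separates it from $101^\omega$.
- If they lie in $S_0$ in row 9, extend σ by the digit opposite to the next digit of τ. A non-trivially valid formula for this extension is σ-valid and not τ-valid.
- In the other rows, use Lemma 13 for prefixes of $0^\omega$. Use Lemmas 14, 15 and 18 for prefixes of $01^\omega$, and Lemma 20 for prefixes of $001^\omega$ and $010^\omega$. ∎

## 4 Lemmas for the classification theorem

A lemma that names no language holds for both. A witness in $\mathcal L$ also serves for $\mathcal L_C$.

### 4.1 Collapse lemmas

The first two lemmas use the arguments of Yamada (2026a, Lemmas 3–6), which apply beyond the classes considered there.

**Lemma 4 (Collapse of sequences starting with 1).** *In every class, each member of $S_1$ is a prefix of $1^\omega$, $10^\omega$ or $101^\omega$, and*
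$$\mathrm{Val}(11)=\mathrm{Val}(1^\omega),\quad \mathrm{Val}(100)=\mathrm{Val}(10^\omega),\quad \mathrm{Val}(101)=\mathrm{Val}(101^\omega).$$
*In the non-serial classes, also $\mathrm{Val}(10)=\mathrm{Val}(10^\omega)$, so $101\notin S$.*

*Proof.* Let $M$ be in the class. If $\varphi$ is 11-valid, then $T_0\subseteq T_1$, so $M^1=M^2=\cdots$. If $\varphi$ is 10-valid, then $T_0\cap T_1=\emptyset$, so $M^2$ has no arrows and $M^2=M^3=\cdots$. This proves the first sentence.

A non-serial class contains this arrowless model $M^2$. The update does not change it, so 10-validity forces $\varphi$ to be false throughout it. ∎

**Lemma 5 (00-validity collapse).** *In K, K4, K5, K45, and in single-agent KD5 and KD45, we have $\mathrm{Val}(00)=\mathrm{Val}(0^\omega)$.*

*Proof.* The first four classes are closed under updates, so 00-validity can be applied repeatedly.

In the other two, let $w$ be false at time $t$. If $w$ has no successor in $M^t$, its value never changes again. Otherwise $(M^t)_w$ is serial, since its other states are reflexive by (1). It then belongs to the class, so $w$ is false at time $t+1$. ∎

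**Lemma 6 (01-validity collapse).** *In T with the language $\mathcal L$, every true lie is successful. Consequently $\mathrm{Val}(01)=\mathrm{Val}(01^\omega)$.*

*Proof.* Suppose that a true lie $\varphi$ of modal depth $d$ is not successful. The formula $\varphi\wedge[\uparrow\varphi]\neg\varphi$ is equivalent to one in $\mathcal L$. It therefore holds at some state $w$ of a model $M$ that is the reflexive closure of a layered model. Choose $w$ in the latest possible layer.

Put $N=(M^1)_w$, so that $N,w\models\neg\varphi$. All states of $N$ lie in $T_0$, so $N$ is reflexive. The possibly empty part $N'$ of $N$ other than $w$ lies in later layers. Hence it is closed under the arrows of $N$, and by the choice of $w$, $\varphi$ holds throughout it.

Build a reflexive model $H$ from $M$, a disjoint copy of $N'$, and new states $u_0,\dots,u_d$ with the valuation of $w$. Write $u_{d+1}$ for $w\in M$. For $j\le d$ and each agent $i$, the $i$-successors of $u_j$ are $u_j$, $u_{j+1}$, and the copies of the states in $R_i^N(w)\setminus\{w\}$.

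By induction on formulas, $H,u_j$ agrees with $N,w$ on formulas of depth at most $d+1-j$. So $\varphi$ is false at $u_0$. It is true at $u_{d+1}$, because $M$ is closed under the arrows of $H$. Let $j\le d$ be greatest such that $\varphi$ is false at $u_j$.

In $H|\varphi$, the state $u_j$ loses its loop and keeps its other outgoing arrows. The states $u_{j+1},\dots,u_d$ and the copy of $N'$ keep all their outgoing arrows, and $u_{d+1}$ generates $N$. Send $u_j,\dots,u_{d+1}$ to $w$, and send both copies of $N'$ to $N'$. This is a bounded morphism from $(H|\varphi)_{u_j}$ to $N$: at $u_j$, the loop of $w$ is matched by the arrow to $u_{j+1}$. Hence $u_j$ is false at times 0 and 1, although $\varphi$ is a true lie.

So $\varphi$ is successful. As in Lemma 4, $M^1=M^2=\cdots$ for every reflexive $M$, which gives $01^\omega$-validity. ∎

### 4.2 Nonexistence lemmas

**Lemma 7.** *In every class, $S_0\subseteq E$.*

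*Proof.* Let $\varphi$ be non-trivially σ-valid with $\sigma(0)=0$. By Lemma 2, $\varphi$ is false at some state of a finite model of the class. The trace there is eventually constant, and σ is a prefix of it. ∎

**Lemma 8 (Nonexistence of 01- and 101-validity).** *For the language $\mathcal L$:*

1. *(Ågotnes et al., 2018, Proposition 9) In K, $01\notin S$.*
2. *In KD, $101\notin S$.*

*Proof.* Let $\varphi$ have modal depth $d$.

(1) If $\varphi$ is false somewhere in $M$, it is false somewhere in $M[d]$. Take a false state in the latest possible layer. The update leaves its generated submodel unchanged, so its trace is $0^\omega$.

(2) Let $\varphi$ be 101-valid and true at $w$ in a serial model $M$. In any serial model, each state true at time 0 has a true successor for some agent. Otherwise it would have no successors at time 1, and its values at times 1 and 2 would agree.

In $M[d]^+$, follow true successors from $(w,0)$. We reach $z$, so $z$ is true. But then its trace is $1^\omega$, a contradiction. ∎

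We next exclude $0^k1$ and $01^k0$ by considering a smallest countermodel. This develops the descent argument for S5 in Yamada (2026a, Lemmas 7 and 8). Submodels of serial models need not be serial, so we use a stronger property.

**Definition 6.** A model is *grounded* if, for every state $x$ and agent $i$, some $i$-successor of $x$ either equals $x$ or has no path to $x$.

**Lemma 9.** *A formula satisfiable in the class is satisfiable in a finite grounded model of the class in each of the following cases:*

1. *the class is single-agent KD4, KD5 or KD45;*
2. *the class is KD, KD4, KD5 or KD45, and the language is $\mathcal L$.*

*Proof.* Take a finite model $M$ of the formula by Lemma 2. We use the following observation:

$(*)$ if $R$ is transitive or Euclidean and $x$ lies on an $R$-cycle, then $xRx$.

In case (1), seriality and $(*)$ show that $M$ itself is grounded.

In case (2), let $d$ be the modal depth of the formula. For KD, take $M[d]^+$. For the other classes we use a variant of the unravelling in Yamada (2026a, Definition 11). Let $N$ have the states $(x,h,j)\in W\times\{0,\dots,d\}\times G$, each with the valuation of $x$, and put
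$$R_i^N(x,h,j)=\begin{cases}R_i(x)\times\{h\}\times\{i\}&\text{if }i=j,\\ R_i(x)\times\{h+1\}\times\{i\}&\text{if }i\ne j,\ h<d,\\ \{(x,h,j)\}&\text{if }i\ne j,\ h=d.\end{cases}$$
By induction on formulas, $(x,h,j)$ agrees with $M,x$ up to depth $d-h$.

The model $N$ is serial. Transitivity says that $R(y)\subseteq R(x)$ whenever $xRy$, and Euclideanness says the reverse inclusion. Both pass to $N$. Indeed, in the first two cases a successor $(y,h',i)$ has the successor set $R_i(y)\times\{h'\}\times\{i\}$, and the third case is trivial.

Groundedness is clear in the last two cases. In the first case, suppose that an $i$-successor of $(x,h,i)$ has a path back to it. This path stays in layer $h$, so apart from loops it uses only $i$-arrows. Thus $x$ lies on an $R_i$-cycle, and $(x,h,i)$ has an $i$-loop by $(*)$. ∎

**Lemma 10 (Nonexistence of $0^k1$- and $01^k0$-validity).** *In the non-serial classes, the reflexive classes, and the cases of Lemma 9, every member of $S_0$ is a prefix of $0^\omega$ or $01^\omega$.*

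*Proof.* For a non-serial or reflexive class, let $\mathcal D$ consist of its finite models. In the cases of Lemma 9, let $\mathcal D$ consist of its finite grounded models.

Let $\varphi$ be non-trivially σ-valid with $\sigma(0)=0$. By Lemmas 2 and 9, some $M\in\mathcal D$ has a state $w$ that is false at time 0. Choose $M$ with the fewest states.

We claim that $M{\restriction}T_0\in\mathcal D$ if $T_0\neq\emptyset$. Every frame condition except seriality passes to submodels, so only the grounded case needs an argument. Generated submodels of $M$ lie in $\mathcal D$. By minimality, every false state therefore generates all of $M$. Given $x\in T_0$ and $i\in G$, take an $i$-successor $y$ as in Definition 6. Either $y=x$ or $y$ does not generate $M$, and in both cases $y\in T_0$. So $M{\restriction}T_0$ is grounded, and in particular serial.

By minimality, $M{\restriction}T_0$ has no false state. Lemma 1(2) shows that $\mathrm{tr}(M,w)$ is $0^\omega$ or $01^\omega$. ∎

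**Lemma 11.** *In single-agent KDB, every member of $S_0$ is a prefix of $0^\omega$, $01^\omega$, $001^\omega$ or $010^\omega$.*

*Proof.* Given a witness $\varphi$, take a smallest finite KDB model $M$ with a state false at time 0. Let $I$ consist of the states of $T_0$ with no successor in $T_0$, and put $J=T_0\setminus I$.

By symmetry, $J$ is closed under the arrows of $M^1$, and it is either empty or carries a KDB model. By minimality, its states are true at time 1, and hence forever. The states in $I$ have no successors in $M^1$, so they keep their value at time 1.

Thus no state becomes false for the first time after time 1, and $M^2=M^3=\cdots$. All traces in $M$ are constant from time 2 on. ∎

### 4.3 Existence lemmas

We borrow two devices from Yamada (2026a, Lemmas 13–15): mutually exclusive labels, and a countdown that removes one label at each step.

Given finitely many *colours* $c$, choose distinct letters $p_c$ and identify $c$ with the formula $p_c\wedge\bigwedge_{c'\ne c}\neg p_{c'}$. A state has at most one colour, which never changes. The *full model* has one state of each colour and universal relations, so it belongs to every class. In a model with one state per colour, we name the states by their colours.

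#### 4.3.1 Explicit witnesses

**Lemma 12 (Existence of 10- and 101-validity).** *In every serial class:*

1. *Some formula of $\mathcal L$ is 10-valid and not 100-valid.*
2. *There is a non-trivially 101-valid formula, unless the class is KD and the language is $\mathcal L$.*

*Proof.* Recall that $\mu=p\wedge\Diamond\neg p$. Each formula below implies $p$ in serial models, so $\mu$ fails everywhere at time 1.

(1) Take
$$\varphi:=(\neg q\wedge\mu)\vee\bigl(q\wedge\mu\wedge\Diamond(\neg q\wedge\mu)\bigr)\vee(q\wedge\Box\bot).$$
A $q$-state that is true at time 0 still sees some state at time 1. So $\varphi$ is 10-valid, and $M^2$ has no arrows. In the universal model on the four valuations of $p$ and $q$, the $(p\wedge q)$-state has trace $101^\omega$.

(2) Put $\nu:=\mu\wedge\Diamond\mu\wedge\Box\Diamond\mu$. For KD, replace the last conjunct by $C\Diamond\mu$. We show that $\nu\to\Diamond\nu$ is valid. This is clear in reflexive classes.

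Otherwise let $x\models\nu$, and let $x$ see $y\models\mu$. Then $y\models\Diamond\mu$. The last conjunct also holds at $y$. In symmetric classes it follows from $\mu$, and in Euclidean classes from $\Diamond\mu$. In transitive classes, and in the version with $C$, it is inherited from $x$.

Now take $\varphi:=\nu\vee\Box\bot$. A state true at time 0 still sees some state at time 1, and so is false then. Hence $M^2$ has no arrows and $\varphi$ holds at time 2. Finally, $\nu$ is satisfiable in a two-state universal model. ∎

**Lemma 13 (Existence of $0^k$-valid but not $0^{k+1}$-valid formulas).** *Let $k\ge2$. Some formula of $\mathcal L$ is $0^k$-valid and not $0^{k+1}$-valid*

1. *in every reflexive or symmetric class;*
2. *in KD and KD4, and in KD5 and KD45 when $|G|\ge2$.*

*Proof.* Put $n=k-1$. Use colours $r,s,c_0,\dots,c_n$, and set $c_{-1}:=\bot$. Define
$$B:=\bigvee_{j=0}^n(c_j\wedge\Box\neg c_{j-1}),\qquad \beta_t:=\Diamond(c_n\wedge\Diamond(c_{n-1}\wedge\cdots\wedge\Diamond c_t))\quad(0\le t\le n).$$
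In particular, $\beta_n=\Diamond c_n$. Both witnesses have the form $\varphi=\neg(B\vee(r\wedge\psi))$. For any such $\varphi$ and any model, the following hold.

(i) Once $B$ holds at a state, it holds there forever.

(ii) Every $c_j$-state is false at time $j$, by induction on $j$. So all $\beta_t$ fail from time $n+1$ on.

(iii) For $t<n$, a state satisfies $\beta_t$ at time $t$ iff it satisfies $\beta_{t+1}$ at time $t+1$. Indeed, a path through states coloured $c_n,\dots,c_{t+1}$ survives an update exactly when its last state sees a $c_t$-state.

*Case (1).* Take
$$\psi:=\beta_0\vee\bigvee_{t=1}^n\bigl(\beta_t\wedge\Box\Box\neg(r\wedge\beta_t)\bigr).$$
In a reflexive or symmetric model, a state that sees anything returns to itself in two steps. So an $r$-state is false at time 0 iff it satisfies $\beta_0$.

Let $w$ be such a state, and let $1\le t\le n$. By (iii), $w$ satisfies $\beta_t$ at time $t$. Also by (iii), every state satisfying $r\wedge\beta_t$ at time $t$ was false at time 0, and is no longer seen. So $w$ is false at time $t$. By (ii), its trace is $0^k1^\omega$. The full model contains such a state.

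*Case (2).* Choose $b\ne a$ if $|G|\ge2$, and put $b=a$ otherwise. Take
$$\psi:=\bigl(\beta_0\wedge\Diamond(s\wedge\Box_bc_0)\bigr)\vee\bigl(\beta_n\wedge\Diamond(s\wedge\Box_b\bot)\bigr).$$
In a serial model, an $r$-state that is false at time 0 satisfies the first disjunct. The $s$-states are always true and the $c_0$-states are always false. Since $\beta_t$ implies $\beta_n$, (iii) shows that the state satisfies the second disjunct at times $1,\dots,n$. By (ii), its trace is $0^k1^\omega$.

To realize this trace, modify the full model. If $b\neq a$, put $R_b=W\times\{c_0\}$, which gives a KD45 model. If $b=a$, let $s$ and $c_0$ see only $c_0$, which gives a KD4 model.

In both cases, every other initially false state has trace $0^\omega$ by (i). ∎

**Lemma 14 (Existence of $01^k$-validity in symmetric classes).** *In every symmetric class and for each $k\ge1$, some formula of $\mathcal L$ is $01^k$-valid and not $01^{k+1}$-valid. There is also a non-trivially $01^\omega$-valid formula of $\mathcal L$.*

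*Proof.* Use colours $r,s,c_0,\dots,c_k$, and set $c_{-1}:=\bot$. Put
$$\lambda(c):=\Diamond(s\wedge\Box\neg c),\qquad\gamma_0:=c_0,\qquad\gamma_{j+1}:=c_{j+1}\wedge\Box(s\to\Diamond\gamma_j).$$
Let $\varphi:=\neg(B_1\vee B_2\vee B_3)$, where
$$\begin{aligned}B_1&:=\textstyle\bigvee_{j=0}^k\bigl(c_j\wedge\lambda(c_{j-1})\wedge\neg\lambda(c_j)\bigr),\\ B_2&:=r\wedge\Diamond(s\wedge\Diamond\gamma_k)\wedge\neg\lambda(r),\\ B_3&:=r\wedge\lambda(r)\wedge\Box(s\to\Box\neg c_k).\end{aligned}$$
The $s$-states are always true, so $\lambda(c)$ persists once it holds. In a symmetric model, no state satisfies $c\wedge\lambda(c)$ at time 0.

A state satisfying $\gamma_j$ at time 0 is true at all times before $j$. This is trivial for $j=0$. Assume it for $j$, and let $x$ satisfy $\gamma_{j+1}$ at time 0. Each $s$-state seen by $x$ still sees a $c_j$-state at all times up to $j$. So $\lambda(c_j)$ fails at $x$ at those times, and $x$ is true.

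Let $w$ be false at time 0 in a symmetric model. There are two possibilities.

*The state $w$ has colour $c_j$.* It sees some $x\models s\wedge\Box\neg c_{j-1}$. By symmetry, every $c_j$-state seen by $x$ satisfies $B_1$ at time 0. So $w$ satisfies $\lambda(c_j)$ from time 1 on, and its trace is $01^\omega$.

*The state $w$ satisfies $B_2$.* It sees some $x\models s\wedge\Diamond\gamma_k$. By symmetry, every $r$-state seen by $x$ satisfies $B_2$ at time 0. So $w$ satisfies $\lambda(r)$, and fails $B_2$, from time 1 on. Up to time $k$ the state $x$ sees a $c_k$-state, so $w$ also fails $B_3$.

Hence $\varphi$ is $01^k$-valid. In the full model, induction shows that $c_j$ is first false at time $j$. So $r$ satisfies $B_2$ at time 0 and $B_3$ at time $k+1$, and $\varphi$ is not $01^{k+1}$-valid.

The argument for the first possibility also shows that $\neg B_1$ is $01^\omega$-valid. It is false at $c_0$ in the full model. ∎

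**Lemma 15 (Existence of $01^k$-validity in KD).** *In KD, for each $k\ge1$, some formula of $\mathcal L$ is $01^k$-valid and not $01^{k+1}$-valid.*

*Proof.* Use colours $e,o,c_1,\dots,c_{k+1}$, and set $c_0:=\bot$. Put
$$\varepsilon:=e\wedge\Box o,\qquad\delta:=\Box\bot\vee\Diamond\Box\bot\vee\Diamond\Diamond\Box\bot,$$
$$\gamma_1:=c_1\wedge\Diamond\varepsilon,\qquad\gamma_{j+1}:=c_{j+1}\wedge\Diamond\varepsilon\wedge\Diamond\gamma_j.$$
Let $\varphi:=(\neg\delta\wedge\varphi_0)\vee(\delta\wedge\varphi_1)$, where
$$\varphi_0:=\varepsilon\vee\Bigl(\Diamond\varepsilon\wedge\neg\gamma_{k+1}\wedge\bigvee_{j=1}^{k+1}c_j\Bigr),\qquad\varphi_1:=\neg\Bigl(\Diamond\varepsilon\wedge\bigvee_{j=1}^{k+1}(c_j\wedge\Box\neg c_{j-1})\Bigr).$$

Take a serial model, and let $X$ be the set of its $\varepsilon$-states. At time 0, $\varphi$ agrees with $\varphi_0$, so all $o$-states are false. From time 1 on, the states in $X$ therefore see nothing. Hence they are true at all times.

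Every state in $T_0$ belongs to $X$ or sees a member of $X$. So from time 1 on, $\delta$ holds everywhere and $\varphi$ agrees with $\varphi_1$. The $e$-states outside $X$ are false at time 0. Thus the value of $\Diamond\varepsilon$ at a state never changes.

For $1\le j\le k+1$, a state satisfying $\gamma_j$ at time 0 is true at times $1,\dots,j-1$. If $j\le k$, it is also true at time 0, by the definition of $\varphi_0$. The first assertion follows by induction on $j$: a $\gamma_{j+1}$-state sees a $\gamma_j$-state that is true at times $0,\dots,j-1$, and so still sees it at time $j$.

A state false at time 0 either satisfies $\gamma_{k+1}$, or fails $\Diamond\varepsilon$, or has none of the colours $c_j$. In the first case its trace begins with $01^k$. In the other cases its trace is $01^\omega$. So $\varphi$ is $01^k$-valid.

Modify the full model so that $e$ sees only $o$. Then $c_{k+1}$ satisfies $\gamma_{k+1}$ at time 0, and by induction each $c_j$ is false at time $j$. So the trace of $c_{k+1}$ begins with $01^k0$. ∎

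**Lemma 16 (Existence of arbitrary patterns in KDB).** *In KDB with $|G|\ge2$, every infinite $\sigma\in E$ has a non-trivially σ-valid formula in $\mathcal L$.*

*Proof.* Choose $n\ge1$ such that σ is constant from position $n+1$ on, and choose $b\ne a$. Use colours $r,v,c_1,\dots,c_n$. For $1\le j\le n$, put
$$e_0:=\bot,\qquad e_j:=c_j\wedge\Box_a\neg v,\qquad\alpha:=r\wedge\Box_a\Bigl(v\to\bigwedge_{l=1}^n\Diamond_be_l\Bigr),$$
$$\delta:=v\wedge\Box_a\bot,\qquad\theta_j:=\delta\wedge\Box_b\neg e_{j-1}\wedge\Diamond_be_j,\qquad\theta_{n+1}:=\delta\wedge\Box_b\neg e_n.$$
Let $\varphi:=\neg(B_1\vee B_2\vee B_3)$, where
$$B_1:=\alpha\wedge\Diamond_a(v\wedge\Box_a\alpha)\wedge\neg\Diamond_a\delta,\qquad B_2:=\bigvee_{j=1}^n(e_j\wedge\Diamond_b\theta_j),\qquad B_3:=r\wedge\bigvee_{\substack{1\le t\le n+1\\ \sigma(t)=0}}\Diamond_a\theta_t.$$

Take a KDB model. The $v$-states are always true. Hence the value of $e_j$ at a state never changes, and $\alpha$ never changes from false to true.

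Let $X$ be the set of states satisfying $v\wedge\Box_a\alpha$ at time 0. At that time $\delta$ fails everywhere. By symmetry, the states false at time 0 are therefore exactly the $a$-neighbours of members of $X$.

*Claim 1. At every time $t\ge1$, $\delta$ holds exactly on $X$.*

It holds on $X$ by the preceding paragraph. Let $Y$ be the set of states that fail $\alpha$ at time 0 and have an $a$-neighbour of colour $v$. Every $v$-state outside $X$ has an $a$-neighbour in $Y$, and no member of $X$ has one.

States in $Y$ never satisfy $B_1$ or $B_2$. If they are all true at all times before $t$, then at time $t$ the formula $\delta$ fails outside $X$, so they fail $B_3$ too. By induction they are always true, which proves the claim.

*Claim 2. For $x\in X$, $t\ge1$ and $1\le j\le n$, the state $x$ satisfies $\Diamond_be_j$ at time $t$ iff $j\ge t$.*

By seriality, $x$ has an $a$-neighbour, and this neighbour satisfies $\alpha$ at time 0. By symmetry, $x$ satisfies every $\Diamond_be_j$ at time 0. No $e_j$-state is false then, which gives the claim for $t=1$.

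Assume the claim at time $t$ for all $x\in X$. Together with Claim 1, it gives
$$M^t,y\models\theta_j\iff y\in X\text{ and }j=\min(t,n+1).\tag{2}$$
So an $e_j$-state is false at time $t$ iff $j=t$ and it has a $b$-neighbour in $X$. By symmetry, each $x\in X$ loses all its $b$-arrows to $e_j$-states if $j=t$, and none of them otherwise. This gives the claim at time $t+1$.

Now let $w$ be false at time 0. It has colour $r$ and keeps an $a$-arrow into $X$. At time $t\ge1$ it therefore fails $B_1$ and $B_2$. By (2), it satisfies $B_3$ iff $\sigma(t)=0$. So its trace is σ.

For non-triviality, modify the full model so that $R_a$ consists of $(r,v)$, $(v,r)$ and loops at the $c_j$. This is a KDB model in which $r$ is false at time 0. ∎

#### 4.3.2 Witnesses obtained from finite models

Common knowledge lets one formula describe a finite model up to bisimulation. We use the familiar Jankov–Fine construction (see Blackburn, de Rijke and Venema, 2001) to prescribe the whole course of an iteration.

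**Definition 7.** Let $M$ be a finite model with one state per colour. Given sets $F_0,F_1,\dots\subseteq W$, let $N^t$ be $M$ without the arrows into $F_0\cup\dots\cup F_{t-1}$. We call $(F_t)$ a *schedule* if, for all $x,t,u$,
$$(N^t)_x=(N^u)_x\ \Longrightarrow\ (x\in F_t\iff x\in F_u).$$

**Lemma 17.** *For every schedule there is a $\varphi\in\mathcal L_C$ with the following properties.*

1. *For all $t$, $M^t=N^t$, and $F_t$ is the set of states false at time $t$.*
2. *If $H$ is any model and $H,w\models\neg\varphi$, then $\mathrm{tr}(H,w)=\mathrm{tr}(N^t,x)$ for some $t$ and $x\in F_t$. Moreover, $(N^t)_x$ is serial if $H$ is serial, and symmetric if $H$ is symmetric.*

*Proof.* Write $R_i^t$ for the relations of $N^t$, and identify states with their colours. Put
$$\chi_t:=\bigwedge_{x\in W}\Bigl(x\to\bigwedge_{i\in G}\Bigl(\Box_i\bigvee_{y\in R_i^t(x)}y\ \wedge\bigwedge_{y\in R_i^t(x)}\Diamond_iy\Bigr)\Bigr),\qquad\chi_{t,x}:=x\wedge\chi_t\wedge C\chi_t.$$
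Only finitely many of these formulas are distinct, so we can define
$$\varphi:=\neg\bigvee\{\chi_{t,x}:t\ge0,\ x\in F_t\}.$$

Suppose that $H,w\models\chi_{t,x}$. Every state of $H_w$ satisfies $\chi_t$, and by induction on path length it has a colour. The formula $\chi_t$ then says that the colour map is a bounded morphism from $H_w$ onto $(N^t)_x$. Surjective bounded morphisms preserve traces, seriality and symmetry. This gives (2).

When $H=N^u$, the colour map is the identity. So $N^u,y\models\chi_{t,x}$ iff $y=x$ and $(N^u)_x=(N^t)_x$. By Definition 7, $\varphi$ fails in $N^u$ exactly on $F_u$. Now (1) follows by induction. ∎

**Lemma 18 (Existence of $01^k$-validity).** *Assume that the language is $\mathcal L_C$, or that the class is transitive or Euclidean. For each $k\ge1$, some formula is $01^k$-valid and not $01^{k+1}$-valid. There is also a non-trivially $01^\omega$-valid formula.*

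*Proof.* We adapt the countdown in Yamada (2026a, Lemma 14). Take the full model on $r,c_0,\dots,c_{k+1}$. Let $c_j\in F_t$ iff $t=j$, and let $r\in F_t$ iff $t\in\{0,k+1\}$.

The successor set of any state in $N^t$ determines $\min(t,k+2)$, so this is a schedule. For $x\in F_t$, the trace of $N^t,x$ is $01^\omega$, except that $\mathrm{tr}(N^0,r)=01^k01^\omega$. Lemma 17 gives the first formula. Removing $r$ from $F_{k+1}$ gives the second.

For $\mathcal L$, carry out the construction for the single agent $a$, and replace $C\psi$ by $\Box\psi\wedge\Box\Box\psi$. The transitive closure of a transitive or Euclidean relation $R$ is $R\cup R^2$, and updates preserve both properties. So the replacement changes no trace in single-agent models of the class. The resulting formula ignores all other agents. ∎

**Lemma 19 (Existence of arbitrary patterns with common knowledge).** *In KD, and in KD4, KD5 and KD45 with $|G|\ge2$, every infinite $\sigma\in E$ has a non-trivially σ-valid formula in $\mathcal L_C$.*

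*Proof.* Choose $n\ge1$ such that σ is constant from position $n+1$ on. Modify the full model on $r,v,c_1,\dots,c_n$ as follows. If $|G|\ge2$, choose $b\ne a$ and put $R_b=W\times\{r\}$, which gives a KD45 model. If $|G|=1$, put $b=a$ and let $v$ see only $r$, which gives a KD model. Define
$$r\in F_t\iff\sigma(t)=0,\qquad c_j\in F_t\iff t=j,\qquad v\notin F_t.$$

A state other than $v$ sees all of $W$ in $N^0$. In $N^t$ with $t\ge1$ it sees $\{v\}\cup\{c_j:j\ge t\}$. This determines $\min(t,n+1)$, so $(F_t)$ is a schedule.

If $t\ge1$ and $x\in F_t$, then $(N^t)_x$ contains $v$, which has no $b$-successor. So $(N^t)_x$ is not serial. Since $F_0=\{r\}$, Lemma 17 gives a formula for which every initially false state of a serial model has trace $\mathrm{tr}(N^0,r)=\sigma$. The state $r$ is one such state. ∎

**Lemma 20 (Existence of $001^\omega$- and $010^\omega$-validity).** *In single-agent KDB with the language $\mathcal L_C$, let $\rho\in\{001^\omega,010^\omega\}$. There is a non-trivially ρ-valid formula. For each $n\ge2$, some formula is valid for the prefix of ρ of length $n$ and not for the prefix of length $n+1$.*

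*Proof.* Fix $n\ge2$. Let $\rho'$ be an infinite sequence that agrees with ρ before position $n$ and is constant from position $n$ on.

Take the KDB model with states $h,x_0,\dots,x_n,y_0,\dots,y_n$, a loop at $h$, and symmetric edges $\{h,x_j\}$ and $\{x_j,y_j\}$ for $0\le j\le n$. Let $h$ belong to no $F_t$, and define
$$\begin{aligned}x_0\in F_t&\iff\rho'(t)=0,\\ x_j\in F_t&\iff t\ge j\text{ and }\rho(t-j)=0\qquad(j\ge1),\\ y_j\in F_t&\iff t>j.\end{aligned}$$
Then in $N^t$:

- $h$ sees itself and the $x_j$ with $j\ge t$;
- $x_j$ sees $h$, and it sees $y_j$ iff $t\le j+1$;
- $y_j$ sees $x_j$ if $t\le j$, and sees nothing otherwise.

So $(N^t)_{x_j}$ determines $\min(t,n+1)$. It also determines which of $t<j$, $t=j$, $t=j+1$ and $t\ge j+2$ holds. The model $(N^t)_{y_j}$ determines whether $t>j$. Hence $(F_t)$ is a schedule.

For $t>j$, the model $(N^t)_{y_j}$ is not serial and $(N^t)_{x_j}$ is not symmetric. By Lemma 17, the traces of initially false states in KDB models are therefore those of the pointed models $N^j,x_j$. These are $\rho'$ for $j=0$ and ρ for $j\ge1$.

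Taking $\rho'=\rho$ proves the first assertion. Taking $\rho'(n)\ne\rho(n)$ proves the second. ∎

## 5 Discussion

**Interpretation of the classification.** Yamada observed that truthful announcements are more stable than false ones. Theorem 3 shows how far apart they can be. The set $S_1$ has at most four equivalence classes, and the truth values in its sequences settle after two announcements. The set $S_0$ ranges from a single equivalence class to all of $E$.

Sequences such as 001 and 010 occur only in classes that require consistent beliefs without requiring true ones. There a lie can leave an agent with inconsistent beliefs at a state that remains accessible. No initial model has such a state, so a formula that detects it can tell that the iteration has begun. Common knowledge detects it at any distance. In multi-agent KDB, symmetry makes a bounded neighbourhood sufficient.

**Announcements inside the announced formula.** The column for $\mathcal L_C$ is unchanged if formulas may contain both $C$ and $[\uparrow\,\cdot\,]$. The witnesses remain available. The collapse and nonexistence arguments for that column depend on the language only through Lemmas 1 and 2.

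To extend these two lemmas, use relativized common knowledge (van Benthem, van Eijck and Kooi, 2006). The formula $C(\psi,\chi)$ says that $\chi$ holds at the end of every nonempty path whose states after the first satisfy $\psi$. Both proofs apply to this operator, with paths restricted accordingly. Announcements are eliminated by the usual reduction axioms together with
$$[\uparrow\varphi]C(\psi,\chi)\leftrightarrow C(\varphi\wedge[\uparrow\varphi]\psi,\ [\uparrow\varphi]\chi).$$

**Future work.** In the one case omitted from Theorem 3, we can prove the following.

**Proposition 21.** *In single-agent KDB with the language $\mathcal L$, we have $S_1=U_3$. The prefixes of $0^\omega$ and $01^\omega$ lie in $S$ and are pairwise inequivalent. All prefixes of $001^\omega$ lie in $S$. Any other member of $S_0$ is a prefix of $010^\omega$.*

*Proof.* Everything except $001^\omega\in S$ follows from Lemmas 4 and 11–14, as in Theorem 3. Take
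$$\varphi:=\neg\bigl((p\wedge\Diamond(\neg p\wedge\Box p))\vee(\neg p\wedge\Box\bot)\bigr).$$
In a KDB model, let $X$ be the set of states satisfying $\neg p\wedge\Box p$. The initially false states are exactly the neighbours of members of $X$. So the states in $X$ are true at time 0, and see nothing and are false at time 1.

Each $\neg p$-state outside $X$ has a neighbour of the same kind. By induction on time, these states are always true and never satisfy $\Box p$. Hence every initially false state has trace $001^\omega$. A single edge between a $p$-state and a $\neg p$-state realizes this trace. ∎

For this case we have not determined which sequences beginning with 010 lie in $S$. Nor have we determined the relation $\sim$ among the sequences beginning with 001 or 010.
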